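# Which Penalty Functions Give B-Stationary Limits? Separable Subanalytic Penalties for Complementarity Constraints under Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mathematical programs with complementarity constraints (MPCC), Hu and Ralph (Ref. 1) obtain B-stationarity of a feasible limit of second order points of a penalty problem from two hypotheses: linear independence and upper level strict complementarity. We determine exactly when the second can be dropped for all problems with analytic data. We consider penalty terms that sum a subanalytic function of each complementary pair, this function being increasing and regular along the axes. The answer is an explicit test in two variables. Whenever the test fails, there is a counterexample with a polynomial objective and at most five variables. The inner product and the powers of the Fischer–Burmeister function fail. The only analytic functions that pass are $(xy)^p$, $p\ge2$, times a positive factor. For $x^2y^2/(x+y)$, a monotonicity formula extends the conclusion to $C^2$ data definable in any o-minimal structure, for which $x^2y^2$ can fail.

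**Key Words.** Complementarity constraints, penalty methods, B-stationarity, strict complementarity, subanalytic functions.

## 1 Introduction

Complementarity constraints model equilibria, contact and lower level optimization. A common way to handle them is to solve a sequence of ordinary nonlinear programs, in the hope that the limit admits no feasible descent direction. Consider the MPCC

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\ \ h(z)=0,\ \ G(z)\ge0,\ \ H(z)\ge0,\ \ G(z)^TH(z)=0, \tag{1}$$

where $z\in\mathbb R^n$, $G$ and $H$ have $m$ components, and all functions are $C^2$. Let $\mathcal F^0$ be the set defined by all constraints but the last. We study the penalty problem

$$\min_{z\in\mathcal F^0}\ f(z)+\rho\Psi(z),\qquad \Psi(z)=\sum_{i=1}^m\theta(G_i(z),H_i(z)), \tag{2}$$

as $\rho\to\infty$.

Hu and Ralph (Ref. 1) ask which penalty terms make this method converge. They give sufficient conditions and two examples, $\theta=xy$ and the cube of the Fischer–Burmeister function. Under a linear independence constraint qualification (MPCC-LICQ), feasible limits of second order points are M-stationary. Such a point can still have a feasible descent direction. To obtain B-stationarity, they assume upper level strict complementarity (ULSC), a condition on the multipliers at the unknown limit.

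Similar nondegeneracy assumptions appear in the analysis of smoothing (Ref. 2), regularization (Ref. 3) and exterior penalties (Ref. 4). For augmented Lagrangians, B-stationarity is obtained when the multipliers are assumed bounded (Refs. 5–6). The penalty $\theta=xy$ has exactness and finite termination properties (Refs. 7–8), but these do not settle the question of limits, since the set of B-stationary points need not be closed. The methods of Refs. 9–11 reach B-stationary points without ULSC by adding combinatorial steps that change the branch.

We answer the question of Ref. 1 for B-stationarity by a necessary and sufficient condition, within the class of functions $\theta$ described in Section 1.2. Let $p$ be the least order to which $\theta$ vanishes across the axes, and let $\varphi=\theta^{1/p}$. Under MPCC-LICQ, ULSC is unnecessary for all problems with analytic data if and only if three things hold:

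- $p>1$, and the order is $p$ at every nonzero point of the axes;
- $\nabla\varphi$ tends to zero at the origin;
- $\varphi$ has negative curvature near the origin, in a weak but uniform sense.

One consequence is perhaps unexpected. A penalty term comparable to a power of the residual $\min\{x,y\}$ always fails the test, although such error bounds are usually considered desirable.

The proof differentiates the optimality conditions along a path of penalty solutions, as in the trajectory analysis of Fiacco and McCormick (Ref. 12). The path comes from curve selection; arguments of this kind have been used for central paths (Ref. 13). Along it, the second order condition splits into one term for each complementary pair. The decisive observation is that this step can be reversed: paths whose terms have a positive sum consist of local minimizers for a suitable objective. A surplus in one pair can therefore stabilize a spurious limit in another.

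Sections 1.1 and 1.2 contain the definitions. Section 2 states and proves the characterization, Theorem 2.1. Section 3.1 gives a penalty term that works beyond analytic data (Theorem 3.1), and Section 3.2 shows by examples that the remaining hypotheses are needed.

### 1.1 Stationarity Conditions

The MPCC-LICQ holds at a feasible point $\bar z$ if the components of $g,h,G,H$ that vanish at $\bar z$ have linearly independent gradients there. The MPCC Lagrangian is

$$L(z;\lambda,\mu,\hat\xi,\hat\eta)=f(z)+\lambda^Tg(z)+\mu^Th(z)-\hat\xi^TG(z)-\hat\eta^TH(z).$$

An index $i$ is *biactive* if $G_i(\bar z)=H_i(\bar z)=0$. As in Ref. 1, $\bar z$ is *B-stationary* if $\nabla_zL=0$ at $\bar z$ for multipliers that vanish on inactive constraints, with $\lambda\ge0$ and with $\hat\xi_i,\hat\eta_i\ge0$ for biactive $i$. This is also called strong stationarity. Under MPCC-LICQ it is equivalent to the absence of first order feasible descent (Ref. 14). ULSC requires $\hat\xi_i\hat\eta_i\ne0$ for biactive $i$.

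Now let $z\in\mathcal F^0$. Write $\zeta_i=(G_i(z),H_i(z))$, let $J_i$ be the Jacobian of $(G_i,H_i)$, and put $P=\{i:G_i(z)H_i(z)>0\}$. Take multipliers $\lambda\ge0$, $\mu$, $\xi\ge0$, $\eta\ge0$ for the constraints of (2), vanishing on those inactive at $z$. Set

$$(\hat\xi_i,\hat\eta_i)=(\xi_i,\eta_i)-\rho\nabla\theta(\zeta_i),\qquad r=\nabla_zL,\qquad W=\nabla^2_{zz}L+\rho\sum_{i\in P}J_i^T\nabla^2\theta(\zeta_i)J_i .$$

The *critical subspace* is the orthogonal complement of the gradients of the constraints active at $z$. We call $z$ a *second order point of (2) with tolerance* $\tau$ if, for some such multipliers,

$$\|r\|\le\tau,\qquad d^TWd\ge-\tau\|d\|^2\ \text{ on the critical subspace}.$$

If no tolerance is mentioned, then $\tau=0$.

The function $\theta$ will vanish on the axes, so the terms with $i\notin P$ vanish on the manifold of active constraints. Thus this is the weak second order necessary condition of Ref. 1 when $\theta$ is $C^2$. It holds at every local minimizer of (2) with independent active gradients.

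### 1.2 Tame Functions and Penalty Kernels

We call a set or function *tame* if it is globally subanalytic. We use the following standard facts (Ref. 15).

**(T1)** Semialgebraic functions, and analytic functions restricted to compact boxes, are tame. So is anything defined from tame objects by a first order formula, such as derivatives, limits and extrema.

**(T2)** Every accumulation point of a tame set is the limit of a tame curve in that set. A tame family of nonempty sets has a tame selection.

**(T3)** A tame function of $s>0$ is, for small $s$, either zero or of the form $s^\alpha a(s^{1/q})$. Here $\alpha$ is rational, $q$ is a positive integer, and $a$ is analytic at $0$ with $a(0)\ne0$.

The data of (1) are *tame near* $\bar z$ if their restrictions to a box around $\bar z$ are tame. Analytic data and semialgebraic data are examples.

Throughout, a prime denotes the operator $\rho\,d/d\rho$. By (T3), a tame function $\chi(\rho)$ that is not eventually zero satisfies

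$$\chi\sim c\rho^\alpha,\qquad \chi'/\chi\to\alpha\qquad(\rho\to\infty) \tag{3}$$

for some $c\ne0$ and rational $\alpha$. Below, $c$ and $C$ denote positive constants that may change from line to line.

Let $Q$ be the open positive quadrant. A function $\theta$ on its closure is a *kernel* if it has the following properties.

**(K1)** It is $C^1$ on the closed quadrant, $C^2$ on $Q$, and tame on compact squares.

**(K2)** It vanishes on the axes, and $\theta_x,\theta_y>0$ on $Q$.

**(K3)** For each $\bar y>0$ there is a positive integer $q$ such that $\theta(t^q,y)$, $t\ge0$, extends analytically to a neighborhood of $(0,\bar y)$. The same holds with the variables exchanged.

Property (K2) is the separable form of Conditions A and B of Ref. 1. Given (K1), property (K3) can fail only at isolated points (Ref. 16), and by (T3) it holds everywhere if $\theta$ is positively homogeneous.

The *order* of $\theta$ at $(0,\bar y)$ is the rational number $\alpha\ge1$ with $\theta(x,\bar y)\sim cx^\alpha$ as $x\downarrow0$, and similarly on the other axis. By (K3), the order is constant on each open half-axis, except at isolated points where it is larger. By tameness, these points do not accumulate at the origin. We put

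$$p=\text{the least order of }\theta\text{ on the two half-axes},\qquad \varphi=\theta^{1/p}.$$

Near a point $(0,\bar y)$ of order $p$, we have $\varphi=x\,a(x^{1/q},y)$ with $a$ analytic and positive. Write $A(y)=a(0,y)$. Then, as $(x,y)\to(0,\bar y)$ in $Q$,

$$\varphi/x\to A(\bar y),\quad \varphi_x\to A(\bar y),\quad x\varphi_{xx}\to0,\quad \varphi_{xy}=O(1),\quad \varphi_y,\varphi_{yy}=O(x). \tag{4}$$

## 2 Penalty Functions with B-Stationary Limits

For real $\varepsilon$, define on $Q$ the matrix

$$M_\varepsilon=\nabla^2\varphi-\varepsilon\,\nabla\varphi\nabla\varphi^T/\varphi .$$

For $0<\varepsilon<1$ it is a positive multiple of the Hessian of $\varphi^{1-\varepsilon}$. We continue the lettering of the conditions in Ref. 1.

**Condition E.**

(a) $p>1$, and $\theta$ has order $p$ at every nonzero point of both axes.

(b) $\nabla\varphi(\zeta)\to0$ as $\zeta\to0$ in $Q$.

(c) For each $\varepsilon>0$ there is $c>0$ such that $M_\varepsilon(\zeta)$ has an eigenvalue at most $-c$ for all $\zeta\in Q$ near $0$.

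**Example 2.1** The kernel $xy$ violates E(a). A rational power greater than one of the Fischer–Burmeister function $x+y-\sqrt{x^2+y^2}$ is a kernel that violates E(b). More generally, suppose that near the origin $\theta$ lies between two positive multiples of a power of $\min\{x,y\}$. That power is then $p$, so $\varphi(t,t)\ge ct$ and E(b) fails.

**Example 2.2** Let $\varphi=xy(x+y)^{-\kappa}$ and $\theta=\varphi^p$, with rational $p>1$ and $\kappa\le1$. Condition E holds exactly when $0\le\kappa<1$.

Indeed, E(a) always holds, and by homogeneity E(b) means $\kappa<1$. If $\kappa<0$, then $M_\varepsilon\to0$ along the diagonal, so E(c) fails. If $0\le\kappa<1$, $x\le y$ and $x+y\le1$, then $\varphi_{xx}\le0$ and $\varphi_x^2/\varphi\ge1/4$. With symmetry, this gives E(c).

**Theorem 2.1** For a kernel $\theta$, the following are equivalent.

(i) Condition E holds.

(ii) Let $z^k$ be second order points of (2) for $\rho^k\to\infty$, converging to a feasible point $\bar z$ of (1). If the data are tame near $\bar z$ and the MPCC-LICQ holds at $\bar z$, then $\bar z$ is B-stationary.

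(iii) Statement (ii) holds in the special case where the $z^k$ are local minimizers, $n\le5$, $m\le2$, $f$ is a polynomial, $G$ and $H$ are affine, and $g$ and $h$ are absent.

Clearly (ii) implies (iii). The other implications are Propositions 2.1 and 2.2 below. The statement for analytic data lies between (ii) and (iii), so it too is equivalent to Condition E.

**Corollary 2.1** Let the kernel $\theta$ be analytic near the closed quadrant. Then (ii) holds if and only if $\theta=(xy)^p\sigma(x,y)$, with an integer $p\ge2$ and an analytic function $\sigma$ that is positive on the closed quadrant.

**Proof.** Condition E(a) says that $\theta$ has this form, with $\sigma>0$ except possibly at the origin. If $\sigma(0)>0$, then $\varphi$ is analytic at $0$, with zero gradient and indefinite Hessian there. Hence E(b) and E(c) hold.

If $\sigma(0)=0$, let $j\ge1$ be the degree of the leading form of $\sigma$, and choose a ray in $Q$ on which this form is positive. Along that ray $M_\varepsilon=O(\|\zeta\|^{j/p})$, so E(c) fails. □

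### 2.1 The Second Order Condition along a Path

Let $\zeta(\rho)$ be a $C^1$ path in $Q$. Put $v=\rho\nabla\theta(\zeta)$ and

$$S(u)=-v^T\zeta'+2v^Tu+\rho\,u^T\nabla^2\theta(\zeta)u,\qquad u\in\mathbb R^2 .$$

When $p>1$, we also put

$$\gamma=\frac1{p-1},\qquad \omega=p\rho\varphi^{p-1},\qquad e=\gamma\omega\varphi=\gamma p^{-\gamma}\omega^{1+\gamma}\rho^{-\gamma}. \tag{5}$$

Then $v=\omega\nabla\varphi$, so $\omega$ is the multiplier estimate for the constraint $\varphi=0$. A subscript $i$ refers to the pair $\zeta_i$.

**Lemma 2.1**

(i) Let $z(\rho)\in\mathcal F^0$ and its multipliers be $C^1$ in $\rho$, with a constant set of active constraints. If $\nu$ lies in the critical subspace, then so does $z'-\nu$, and

$$(z'-\nu)^TW(z'-\nu)=\sum_{i\in P}S_i(J_i\nu)+\nu^T\nabla^2_{zz}L\,\nu+(r')^T(z'-2\nu). \tag{6}$$

(ii) Let $p>1$ and $b=(p-1)\nabla\varphi^Tu/\varphi$. For every real $\varepsilon$,

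$$S(u)=e\big[(1+b)^2+\varepsilon\gamma b^2-\omega'/\omega\big]+\omega\,u^TM_\varepsilon u. \tag{7}$$

**Proof.** (i) The active set is constant, so $z'$ lies in the critical subspace. For $i\in P$ we have $(\hat\xi_i,\hat\eta_i)=-v_i$. Every other nonzero multiplier in $L$ belongs to an active constraint, because the derivative of $\theta$ along an axis is zero. Differentiating $r$ therefore gives

$$d^TWz'=(r')^Td-\sum_{i\in P}v_i^TJ_id$$

for $d$ in the critical subspace. Use this with $d=z'$ and $d=\nu$, and expand the left side of (6).

(ii) By (5), $\varphi'/\varphi=\gamma(\omega'/\omega-1)$. Hence

$$-v^T\zeta'=e(1-\omega'/\omega),\qquad 2v^Tu=2eb,\qquad \rho\,u^T\nabla^2\theta\,u=eb^2+\omega\,u^T\nabla^2\varphi\,u .$$

Add these and use $\omega(\nabla\varphi^Tu)^2/\varphi=\gamma eb^2$. □

We will use (7) together with

$$\min_b\,\big[(1+b)^2+\kappa b^2\big]=\kappa/(1+\kappa),\qquad\kappa>-1. \tag{8}$$

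The next lemma is a converse to (6). A *corner path* is a path in $Q$ that tends to the origin as $\rho\to\infty$. A *transversal path* is a path in $Q$ with one coordinate constant and the other tending to zero. On a transversal path, $\theta$ is regarded as a function of the moving coordinate only. Then $u$, $v$, $\nabla\varphi$ and $M_\varepsilon$ are scalars, and (7) remains valid.

**Lemma 2.2** Let $m\le2$. Let $\zeta_1$ be a tame corner path with $v_1\to(c,0)$, $c>0$. If $m=2$, let $\zeta_2$ be a tame corner or transversal path with $v_2$ bounded. Suppose that, for some constant $K$ and all large $\rho$,

$$\sum_{i=1}^m\big[S_i(u_i)+K\|u_i\|^2\big]>0\quad\text{for all }u_1,\dots,u_m. \tag{9}$$

Then statement (iii) of Theorem 2.1 is false.

**Proof.** Collect the moving coordinates in a vector $\zeta$ and the $v_i$ in a vector $v$. By (T3), a substitution $\rho=w^{-N}$ makes $\zeta$ and $v$ analytic in $w$ at $0$.

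Take variables $z=(X,w)$, where $X$ has the dimension of $\zeta$, so that $n\le5$. Let each component of $(G,H)$ be the corresponding component of $X$, or the constant coordinate of the transversal path. The MPCC-LICQ holds at the feasible point $\bar z=(\zeta(0),0)$. Define

$$f(X,w)=-\int_0^w v(s)^T\frac{d\zeta}{ds}\,ds-v(w)^T\big(X-\zeta(w)\big)+\frac{K+1}2\|X-\zeta(w)\|^2. \tag{10}$$

At $z(\rho)=(\zeta(w),w)$ we have $\nabla f=(-v,0)$, so $\nabla(f+\rho\Psi)=0$. At $\bar z$, the biactive multiplier $\hat\xi_1$ equals $-c$. Hence $\bar z$ is not B-stationary.

By (6), the quadratic form of $W=\nabla^2(f+\rho\Psi)$ takes at $z'-(u,0)$ the value

$$\sum_iS_i(u_i)+(K+1)\|u\|^2>0 .$$

The left side of (9) is a positive quadratic polynomial in $u$, so its quadratic part is positive semidefinite. Therefore $W$ is also positive on the vectors $(u,0)\ne0$. Since $w'\ne0$, $W$ is positive definite, and $z(\rho)$ is a strict local minimizer of (2).

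It remains to make $f$ a polynomial. By (T2), choose a tame radius in $(0,w]$ such that the closed ball of that radius about $z(\rho)$ lies in $\mathcal F^0$ and has $z(\rho)$ as its unique minimizer. The minimum over the boundary sphere exceeds the value at the center by a positive tame function of $w$. By (T3), this gap is at least $w^D$ for some integer $D\ge1$ and all small $w$.

Replace $f$ by its Taylor polynomial of degree $D$ at $\bar z$. This preserves $\nabla f(\bar z)$ and changes the values on the ball by $O(w^{D+1})$. The new penalty problem thus has a local minimizer inside the ball, and these minimizers tend to $\bar z$. □

### 2.2 Sufficiency of Condition E

**Lemma 2.3** Assume E(a) and E(b), and let the MPCC-LICQ hold at the feasible point $\bar z$.

(i) Over all $\rho>0$ and all $z\in\mathcal F^0$ near $\bar z$ with $\|r\|\le1$, the multipliers $\lambda,\mu,\hat\xi,\hat\eta$ are uniformly bounded. So is $\omega_j$ for each index $j$ that is not biactive at $\bar z$.

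(ii) If $z^k\to\bar z$, $r^k\to0$ and all $\omega_i^k$ are bounded, then $\bar z$ is B-stationary.

**Proof.** (i) Let $G_j(\bar z)=0<H_j(\bar z)$; the opposite case is symmetric. If $G_j(z)=0$, then $\hat\eta_j=\omega_j=0$. Otherwise $(\hat\xi_j,\hat\eta_j)=-\omega_j\nabla\varphi(\zeta_j)$. In both cases, (4) gives

$$|\hat\eta_j|\le C\,G_j(z)\,|\hat\xi_j|,\qquad \omega_j\le C|\hat\xi_j|. \tag{11}$$

Thus $r-\nabla f$ is a combination of small perturbations of the gradients active at $\bar z$, with the corresponding multipliers as coefficients. Linear independence bounds these multipliers, and (11) bounds the rest.

(ii) Pass to a limit of the multipliers. By (11), those of inactive constraints tend to zero. For biactive $i$, the vector $\rho\nabla\theta(\zeta_i)$ is zero if $i\notin P$, since $p>1$. Otherwise it equals $\omega_i\nabla\varphi(\zeta_i)$, which tends to zero by E(b). Hence $\hat\xi_i$ and $\hat\eta_i$ have nonnegative limits. □

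We now prove that (i) implies (ii) in Theorem 2.1, allowing the subproblems to be solved inexactly.

**Proposition 2.1** Let the kernel satisfy Condition E. Let $\rho^k\to\infty$, and let $z^k$ be second order points of (2) with tolerance $O((\rho^k)^{-\gamma})$. Suppose that $z^k$ tends to a feasible point $\bar z$ at which the MPCC-LICQ holds and near which the data are tame. Then all $\omega_i^k$ are bounded, and $\bar z$ is B-stationary.

**Proof.** By Lemma 2.3, it suffices to prove boundedness. Suppose that it fails.

Consider the triples $(z,\,1/\rho,\,1/(1+\sum_i\omega_i))$, where $z$ is a second order point near $\bar z$ with tolerance $\tau=C\rho^{-\gamma}$. They form a tame set that accumulates at $(\bar z,0,0)$. By (T2) and (T3), there is a tame path $z(\rho)\to\bar z$ of such points, with tame multipliers, along which $\sum_i\omega_i\to\infty$. For large $\rho$ it is $C^1$ and has a constant active set. By (3), $z'\to0$ and $r'=O(\rho^{-\gamma})$.

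Let $U\subset P$ be the nonempty set of indices with $\omega_i\to\infty$. The other $\omega_j$ are bounded. By Lemma 2.3, every $i\in U$ is biactive at $\bar z$.

Given vectors $u_i\in\mathbb R^2$, $i\in U$, the MPCC-LICQ provides $\nu$ with

$$J_i\nu=u_i\quad(i\in U),\qquad \|\nu\|^2\le C\sum_{i\in U}\|u_i\|^2,$$

that is orthogonal to the gradients at $z(\rho)$ of all other constraints active at $\bar z$. This $\nu$ lies in the critical subspace.

Let $j\in P\setminus U$. By (3), (5) and (7), $S_j(0)=O(e_j)=O(\rho^{-\gamma})$. If $j$ is biactive at $\bar z$, then $J_j\nu=0$. If instead $G_j(\bar z)=0<H_j(\bar z)$, then $J_j\nu=(0,O(\|\nu\|))$, and (4) shows that $\rho\theta_y$ and $\rho\theta_{yy}$ are $O(\rho\theta)=O(e_j)$. The remaining case is symmetric. In every case,

$$S_j(J_j\nu)\le C\rho^{-\gamma}(1+\|\nu\|^2).$$

The matrix $\nabla^2_{zz}L$ is bounded by Lemma 2.3, and the left side of (6) is at least $-\tau\|z'-\nu\|^2$. Hence there are constants $K$ and $C$ such that, for large $\rho$ and all choices of the $u_i$,

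$$\sum_{i\in U}\big[S_i(u_i)+K\|u_i\|^2\big]\ge-C\rho^{-\gamma}. \tag{12}$$

Fix $i\in U$. By (3), $\omega_i'/\omega_i\to\alpha_i>0$. Choose $\varepsilon$ with $\varepsilon\gamma=\alpha_i/2$. By E(c), for each large $\rho$ there is a unit vector $\hat u$ with

$$\omega_i\,\hat u^TM_\varepsilon(\zeta_i)\hat u\le-(K+1).$$

If $\nabla\varphi^T\hat u\ne0$, let $u_i$ be the multiple of $\hat u$ for which $b=-1$. Then (7) gives, for large $\rho$,

$$S_i(u_i)+K\|u_i\|^2\le-\alpha_ie_i/4 .$$

If $\nabla\varphi^T\hat u=0$, a sufficiently large multiple of $\hat u$ gives the same inequality. Since $e_i\rho^\gamma\to\infty$ by (5), these choices contradict (12). □

Feasibility of $\bar z$ need not be assumed if $\bar z$ satisfies the infeasible-point MPCC-LICQ of Ref. 1. The proof of Lemma 2.3(i) then still bounds the multipliers, whereas $G_i(\bar z)H_i(\bar z)>0$ would force $\hat\xi_i\to-\infty$. This is the argument of Ref. 1, Lemma 3.2.

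### 2.3 Necessity of Condition E

**Proposition 2.2** If a kernel satisfies statement (iii) of Theorem 2.1, then it satisfies Condition E.

**Proof.** Exchanging the variables if necessary, assume that the order is $p$ at $(0,y)$ for all small $y>0$.

*Step 1: $p>1$.* Otherwise $\theta_x(0,y)>0$ for small $y>0$. Take $f=-x$ and $(G,H)=(x,y)$. The point $(0,y)$ is a local minimizer of (2) whenever $\rho\theta_x(0,y)>1$. Let $y\to0$, with $\rho\to\infty$ fast enough. The limit is the origin, which is not B-stationary. This contradicts (iii).

*Step 2: paths close to an axis.* Let $\omega(y)$ be any positive tame function, and put $\delta=y^2/(1+\omega)$. Fix a small $y>0$ and let $x\downarrow0$. By (4), the first diagonal entry of $M_{-\delta}+\delta I$ tends to $+\infty$, the second tends to $\delta$, and the off-diagonal entry stays bounded. Hence, for small $x$,

$$M_{-\delta}\succeq-\delta I,\qquad \|\nabla\varphi-(A(y),0)\|\le\delta A(y),\qquad |\varphi/x-A(y)|\le\delta A(y). \tag{13}$$

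By (T1) and (T3), for each sufficiently large integer $N$, (13) holds on the curve $x=y^N$ for small $y$.

On this curve define $\rho=\omega/(p\varphi^{p-1})$, in agreement with (5). Then $\rho\sim cy^{-k}$, where $k\to\infty$ as $N\to\infty$. For large $N$ we obtain a tame corner path with $y'/y\to-1/k$. By (7) with $\varepsilon=-\delta$, together with (8) and (13), for large $\rho$ and all $u$,

$$S(u)+\|u\|^2\ge e\,(-2\gamma\delta-\omega'/\omega),\qquad v=\omega A(y)\big((1,0)+o(1)\big). \tag{14}$$

We draw two conclusions. First take $\omega=1/A$. The limit of $\omega'/\omega$ is a fixed number divided by $k$, so it is as close to zero as we wish. By (3), (5) and (14), for every $\beta>0$ there is a tame corner path with

$$v\to(1,0),\qquad S(u)+\|u\|^2\ge-\rho^{-\gamma+\beta}\quad\text{for all }u\text{ and large }\rho. \tag{15}$$

Second,

$$A(y)\to0\quad\text{as }y\downarrow0. \tag{16}$$

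Indeed, $A$ has a limit in $[0,\infty]$. If the limit is infinite, take $\omega=1/A$, so that $\omega'/\omega$ has a negative limit. If it is finite and positive, take $\omega=1+y$, so that $\omega'/\omega\sim-y/k$ while $\delta\le y^2$. In both cases the lower bound in (14) is positive and $v\to(c,0)$ with $c>0$. Lemma 2.2 with $m=1$ then contradicts (iii).

*Step 3: no second pair can offset (15).* We claim that there is no tame curve, of corner or transversal type, along which

$$\nabla\varphi\to0\quad\text{and}\quad M_\varepsilon\succeq-o(1)I\ \text{ for some fixed }\varepsilon>0. \tag{17}$$

Suppose there is one. For a small rational $t>0$, parametrize it by $\rho=\varphi^{-(p-1+t)}/p$. Then

$$\omega=\varphi^{-t},\qquad \omega'/\omega=\alpha:=t/(p-1+t).$$

By (T3), $\nabla\varphi$ and the negative part of the least eigenvalue of $M_\varepsilon$ are bounded by a positive power of $\varphi$ along the curve. We may therefore take $t$ so small that

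$$v\to0,\qquad \omega M_\varepsilon\succeq-I\ \text{ eventually},\qquad \alpha<\varepsilon\gamma/(1+\varepsilon\gamma).$$

Now (5), (7) and (8) give

$$S(u)+\|u\|^2\ge c\,\rho^{-\gamma+(1+\gamma)\alpha}\quad\text{for all }u .$$

Use this path as $\zeta_2$. As $\zeta_1$, use a path satisfying (15) with $\beta<(1+\gamma)\alpha$. Then (9) holds, and Lemma 2.2 contradicts (iii).

*Step 4: E(a).* Suppose that the order at some nonzero point of an axis is $\ell p$, with $\ell>1$. Let $s$ be the moving coordinate on the transversal line through that point. Then $\varphi\sim cs^\ell$, and by (T3),

$$\varphi_s\to0,\qquad M_\varepsilon=cs^{\ell-2}\big(\ell(\ell-1)-\varepsilon\ell^2+o(1)\big).$$

The last expression is positive for small $\varepsilon$, contrary to Step 3. So E(a) holds. In particular, Step 2 applies to both axes.

*Step 5: E(b).* Suppose that E(b) fails. By (T2) and symmetry, we may assume that $\varphi_x\ge c$ on a tame curve $x=\chi(y)$ in $Q$ that tends to the origin. Since $\varphi_y>0$, along this curve

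$$c\,y\frac{d\chi}{dy}\le y\frac{d}{dy}\varphi(\chi(y),y).$$

By (T3), the left side is asymptotic to a positive multiple of $\chi$, and the right side is $O(\varphi)$. Thus $\varphi\ge c_1x$ on the curve, for some $c_1>0$ and $0<y\le y_0$. Consider the compact region

$$R=\{(x,y):0\le y\le y_0,\ 0\le x\le\chi(y)\}.$$

By (13) and (16), we can choose an integer $N$ such that the curve $x=y^N$ lies in $R$ for small $y$ and $\varphi/x\to0$ along it. Take

$$f=-x+y^{N+1},\qquad (G,H)=(x,y).$$

For a point $(\tilde x,\tilde y)$ of the curve $x=y^N$, set $\rho=\tilde x/(4\theta(\tilde x,\tilde y))$. As $\tilde y\to0$,

$$\rho\tilde x^{p-1}=(\tilde x/\varphi)^p/4\to\infty .$$

Hence $\rho\to\infty$ and $\tilde x\rho^\gamma\to\infty$. The value of $f+\rho\theta$ at $(\tilde x,\tilde y)$ is eventually at most $-\tilde x/4$.

On the edge $x=0$ of $R$, this function is nonnegative. On the edge $x=\chi(y)$, it is at least

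$$-x+\rho(c_1x)^p\ge-C\rho^{-\gamma}.$$

So for large $\rho$ a minimizer over $R$ lies on neither edge. Its value is negative, so it satisfies $\rho\theta\le x$ and $y^{N+1}\le x$. The first inequality forces $x\to0$, because $\theta$ vanishes in $R$ only where $x=0$. The second then forces $y\to0$.

The minimizers are therefore interior to $R$. They are local minimizers of (2) and tend to the origin, which is not B-stationary. This contradicts (iii).

*Step 6: E(c).* If E(c) fails for some $\varepsilon$, then (T2) gives a tame curve tending to the origin along which $M_\varepsilon\succeq-o(1)I$. By Step 5, this curve satisfies (17), contrary to Step 3. □

This completes the proof of Theorem 2.1.

We compare the result with Theorem 2.1 of Ref. 1. That theorem is stated for penalty terms that need not be separable and data that need not be tame, and it assumes ULSC. By Example 2.1, ULSC cannot be removed for either example of Ref. 1, even with polynomial data. For $\theta=xy$ the failure is mild, since the iterates in Step 1 are themselves B-stationary. For the Fischer–Burmeister cube, Step 2 produces infeasible local minimizers whose limit has a feasible descent direction.

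## 3 Beyond Analytic Data

Proposition 2.1 uses the fact that an unbounded tame function grows like a power. This fails for data built from functions such as $\exp(-1/w^2)$. For one of the kernels in Example 2.2, a differential inequality takes its place.

### 3.1 A Monotonicity Formula

A *regular path* is a continuous map $\rho\mapsto z(\rho)$ whose interval of definition splits into a locally finite family of subintervals. On the interior of each, the map is $C^1$ and has a constant active set.

**Theorem 3.1** Let $\theta=x^2y^2/(x+y)$, let the data be $C^2$, and let the MPCC-LICQ hold at the feasible point $\bar z$.

(i) There are a neighborhood $V$ of $\bar z$ and a constant $C$ such that

$$\big(\rho^2\Psi(z(\rho))\big)^{1/3}+C\rho^{-1/3}$$

is nonincreasing along every regular path of second order points of (2) in $V$.

(ii) If a regular path of second order points tends to $\bar z$ as $\rho\to\infty$, then $\bar z$ is B-stationary.

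(iii) Suppose that the data are definable near $\bar z$ in some o-minimal expansion of the real field. If a sequence of second order points with $\rho^k\to\infty$ tends to $\bar z$, then $\bar z$ is B-stationary.

**Proof.** Here $p=2$, $\varphi=xy/\sqrt{x+y}$, $\omega=2\rho\varphi$ and $e=\omega\varphi$. For $0<x\le y$, direct calculation gives

$$\varphi/\varphi_x\le2x,\qquad \varphi_{xx}\le0,\qquad x^{3/2}\le\sqrt2\,\varphi. \tag{18}$$

(i) Choose $V$ so small that Lemma 2.3(i) applies and the gradients active at $\bar z$ remain uniformly independent. Require also that, in each pair that is not biactive, the function vanishing at $\bar z$ is the smaller one on $V$. It suffices to treat one $C^1$ piece with $P\ne\emptyset$. On it the multipliers are $C^1$ by linear independence.

For each $i\in P$, write $\zeta_i=(x_i,y_i)$, ordered so that $x_i\le y_i$. Choose $\nu$ so that the derivative of $x_i$ in the direction $\nu$ is $-\varphi/\varphi_x$, while all other constraints active at $\bar z$ have derivative zero. Then $\nu$ lies in the critical subspace. By (18), it can be chosen with

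$$\|\nu\|^2\le C\sum_{i\in P}\varphi_i^{4/3}.$$

Apply (7) with $\varepsilon=0$. If $i$ is biactive at $\bar z$, then $J_i\nu=(-\varphi/\varphi_x,0)$ and $b=-1$. Since $\varphi_{xx}\le0$,

$$S_i(J_i\nu)\le-\varphi_i\omega_i' .$$

If $i$ is not biactive, then $\omega_i$, $e_i$, $\nabla^2\varphi$ and $\varphi_y/\varphi$ are bounded. Hence $1+b=O(\|\nu\|)$, and

$$S_i(J_i\nu)\le-\varphi_i\omega_i'+C\|\nu\|^2 .$$

Now (6) and the second order condition give

$$\sum_{i\in P}\varphi_i\omega_i'\le C\sum_{i\in P}\varphi_i^{4/3}.$$

Put $\Omega=\sum_i\omega_i^2=4\rho^2\Psi$ and substitute $\varphi_i=\omega_i/(2\rho)$. This yields $\Omega'\le C\rho^{-1/3}\Omega^{2/3}$, and so $(\Omega^{1/3})'\le C\rho^{-1/3}$. Since $(\rho^{-1/3})'=-\rho^{-1/3}/3$, assertion (i) follows.

(ii) By (i), $\Omega$ is bounded along the path. Apply Lemma 2.3(ii).

(iii) Curve selection and piecewise $C^1$ monotonicity hold in every o-minimal structure (Ref. 15). If $\Omega$ were unbounded along the sequence, they would give a regular path of second order points tending to $\bar z$, with $\rho\to\infty$ and $\Omega\to\infty$. This contradicts (i). So Lemma 2.3(ii) applies again. □

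### 3.2 The Role of the Hypotheses

**Example 3.1** The kernel $x^2y^2$ satisfies Condition E, but parts (ii) and (iii) of Theorem 3.1 fail for it. Let $\rho=\exp(1/w^2)$, $w>0$, and

$$\zeta_1=\big(1/(2\rho w^2),\,w\big),\qquad \zeta_2=\big(\rho^{-1/2},\rho^{-1/2}\big).$$

For this kernel, (7) reads

$$S(u)=e(1+b)^2-(\omega^2)'/(4\rho)+2\omega u_xu_y,\qquad b=u_x/x+u_y/y .$$

On the second path $\omega=2$, and

$$S_2(u)+2\|u\|^2=(2/\rho)\big[(1+b)^2+b^2\big]\ge1/\rho .$$

On the first path $\omega^2=\log\rho$ and $v_1\to(1,0)$. Substituting $u_x=x(b-u_y/y)$ gives $2\omega u_xu_y+2u_y^2\ge-\omega^2x^2b^2$ for large $\rho$. Since $\omega^2x^2=o(1/\rho)$ and $e\ge1/\rho$, (8) yields

$$S_1(u)+2\|u\|^2\ge-(1/4+o(1))/\rho .$$

Thus (9) holds with $K=2$.

The paths and the $v_i$ extend to $C^\infty$ functions of $w$ near $0$, so (10) defines a $C^\infty$ objective. It is definable in the Pfaffian closure of the real exponential field, which is o-minimal (Ref. 17). The Hessian calculation in Lemma 2.2 does not use tameness. It gives a regular path of strict local minimizers whose limit satisfies the MPCC-LICQ and is not B-stationary.

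**Example 3.2** No kernel works for all $C^\infty$ data and arbitrary sequences. Take $(G,H)=(x,y)$ and $f=-x+f_0(y)$, where $f_0$ is $C^\infty$ and has strict local minimizers $y_k\downarrow0$. Each $(0,y_k)$ is a strict local minimizer of (1). By Ref. 1, Corollary 3.1, whose proof needs only continuity of the penalty term, (2) has local minimizers arbitrarily close to $(0,y_k)$ for large $\rho$. A diagonal sequence tends to the origin, which is not B-stationary.

**Example 3.3** No kernel allows the MPCC-LICQ to be replaced by its Mangasarian–Fromovitz counterpart; see Ref. 11 for a similar observation about another method. Consider

$$\min\ -x-y+w\quad\text{s.t.}\quad w\ge(x-y)/2,\ \ w\ge2(y-x),\ \ x\ge0,\ \ y\ge0,\ \ xy=0 .$$

The weaker qualification holds at the origin, because increasing $w$ makes both inequalities in $w$ strict. The vector $(1,0,1/2)$ is a feasible descent direction there.

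For large $\rho$, a minimizer $t_\rho$ of $-2t+\rho\theta(t,t)$ on $[0,1]$ is positive and tends to zero. At $(t_\rho,t_\rho)$ we have $\rho\theta_x+\rho\theta_y=2$. Exchanging $x$ and $y$ in the problem if necessary, we may assume that $1\le\rho\theta_x<2$ along a sequence $\rho\to\infty$.

Eliminate $w$ from the penalty problem. The one-sided derivatives at $(t_\rho,t_\rho)$ in the directions $(1,0)$ and $(-1,0)$ are $\rho\theta_x-1/2$ and $3-\rho\theta_x$. Both expressions are positive near this point, which also minimizes along the diagonal. Hence $(t_\rho,t_\rho,0)$ is a local minimizer of (2), and these points tend to the origin.

## References

1. HU, X. M., and RALPH, D., *Convergence of a Penalty Method for Mathematical Programming with Complementarity Constraints*, Journal of Optimization Theory and Applications, Vol. 123, pp. 365–390, 2004.

2. FUKUSHIMA, M., and PANG, J. S., *Convergence of a Smoothing Continuation Method for Mathematical Programs with Complementarity Constraints*, Ill-Posed Variational Problems and Regularization Techniques, Edited by M. Théra and R. Tichatschke, Springer, pp. 99–110, 2000.

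3. SCHOLTES, S., *Convergence Properties of a Regularization Scheme for Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 11, pp. 918–936, 2001.

4. HUANG, X. X., YANG, X. Q., and ZHU, D. L., *A Sequential Smooth Penalization Approach to Mathematical Programs with Complementarity Constraints*, Numerical Functional Analysis and Optimization, Vol. 27, pp. 71–98, 2006.

5. IZMAILOV, A. F., SOLODOV, M. V., and USKOV, E. I., *Global Convergence of Augmented Lagrangian Methods Applied to Optimization Problems with Degenerate Constraints, Including Problems with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 22, pp. 1579–1606, 2012.

6. ANDREANI, R., SECCHIN, L. D., and SILVA, P. J. S., *Convergence Properties of a Second Order Augmented Lagrangian Method for Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 28, pp. 2574–2600, 2018.

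7. RALPH, D., and WRIGHT, S. J., *Some Properties of Regularization and Penalization Schemes for MPECs*, Optimization Methods and Software, Vol. 19, pp. 527–556, 2004.

8. ANITESCU, M., TSENG, P., and WRIGHT, S. J., *Elastic-Mode Algorithms for Mathematical Programs with Equilibrium Constraints: Global Convergence and Stationarity Properties*, Mathematical Programming, Vol. 110, pp. 337–371, 2007.

9. FUKUSHIMA, M., and TSENG, P., *An Implementable Active-Set Algorithm for Computing a B-Stationary Point of a Mathematical Program with Linear Complementarity Constraints*, SIAM Journal on Optimization, Vol. 12, pp. 724–739, 2002.

10. NURKANOVIĆ, A., and LEYFFER, S., *A Globally Convergent Method for Computing B-Stationary Points of Mathematical Programs with Equilibrium Constraints*, Preprint arXiv:2501.13835, 2025.

11. BIRGIN, E. G., and MARTÍNEZ, J. M., *Augmented Lagrangian Methods with Telescopic Subproblems for MPCCs and Cardinality Constraints with General Constraints: Constraint-Preserving Swaps and B-Stationarity*, Preprint arXiv:2611.08404, 2026.

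12. FIACCO, A. V., and McCORMICK, G. P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, NY, 1968.

13. GRAÑA DRUMMOND, L. M., and PETERZIL, Y., *The Central Path in Smooth Convex Semidefinite Programs*, Optimization, Vol. 51, pp. 207–233, 2002.

14. SCHEEL, H., and SCHOLTES, S., *Mathematical Programs with Complementarity Constraints: Stationarity, Optimality, and Sensitivity*, Mathematics of Operations Research, Vol. 25, pp. 1–22, 2000.

15. VAN DEN DRIES, L., and MILLER, C., *Geometric Categories and o-Minimal Structures*, Duke Mathematical Journal, Vol. 84, pp. 497–540, 1996.

16. PAWŁUCKI, W., *Le Théorème de Puiseux pour une Application Sous-Analytique*, Bulletin of the Polish Academy of Sciences, Mathematics, Vol. 32, pp. 555–560, 1984.

17. SPEISSEGGER, P., *The Pfaffian Closure of an o-Minimal Structure*, Journal für die Reine und Angewandte Mathematik, Vol. 508, pp. 189–211, 1999.
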